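# Learning Markov Random Fields from Samples and One Level Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study nonparametric density estimation when every sample carries one bit, which says whether its likelihood exceeds a fixed threshold. These bits describe a single level set, yet they improve the rate at which a whole graphical model can be learned. For Markov random fields with clique number $m$ and potentials of smoothness $s\ge1$, the local minimax $L^1$ rate drops from $n^{-s/(2s+m)}$ to exactly $n^{-s/(s+m)}$. This requires that no small set of coordinates decide the label, and it beats the parametric rate when $s>m$. One threshold is exceptional: when it equals the entropy, the rate is $n^{-s/(s+m)}+n^{-1/2}$. The same rate holds when the threshold is unknown. For product densities, we determine the rate at every threshold. The main tool is a linear stability inequality, by which one level set determines a Lipschitz energy up to scale. Smoothness matters: for $s\le1/2$, the labels do not improve the rate.

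## 1 Introduction

A simple way to judge a sample is to compare its likelihood with a threshold. Jourdan and Flammarion (2026) recently showed that such quality labels improve the estimation of a finite-dimensional parameter from $n^{-1/2}$ to nearly $n^{-1}$. We ask whether the same labels help to learn a *nonparametric* density.

At first sight they cannot. The labels reveal one level set, and a smooth density can be modified freely away from it. Graphical models escape this objection, because a change in one potential acts on a whole cylinder, which may cross the level set. The difficulty is that changes in different potentials may cancel along the level set. We show that, unless a few coordinates decide the label, the only such cancellation is a change of temperature.

**Product Example.** Consider products of three twice differentiable densities near $p_0(x)\propto e^{x_1+x_2+x_3}$ on $[0,1]^3$. Samples alone give the rate $n^{-2/5}$. Under $p_0$, a sample is good when $x_1+x_2+x_3>c$, where the threshold fixes $c$. Theorem 1 gives the following minimax rates with labels.

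| Threshold | Rate |
|---|---|
| $c\notin(1,2)$ | $n^{-2/5}$ |
| $c\in(1,2)$ and $c\ne3/(e-1)$ | $n^{-2/3}$ |
| $c=3/(e-1)$ | $n^{-1/2}$ |

With one or two factors instead of three, the rate is $n^{-2/5}$ at every threshold.

### 1.1 Contributions

1. We prove that an energy is determined up to scale by its sign, with an $L^1$ error that is linear in the volume of sign errors (Theorem 2). On a graph of maximum degree $D$, it suffices that no $3D+1$ coordinates decide the sign. This order in $D$ is optimal, and the level set need not be regular.
2. We obtain exact local minimax rates, without logarithmic factors (Theorem 1). They are attained by a convex program followed by a one-dimensional search (Theorem 3). For product densities, our condition is also necessary for any acceleration.
3. We identify the limits of the acceleration. The rate is capped at $n^{-1/2}$ when the threshold equals the entropy or is unknown (Theorems 1 and 4). The exponent $s/(s+m)$ is unattainable for every $s<1$ (Theorem 5).

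### 1.2 Related Work

**Qualities and Preferences.** The observation model is due to Jourdan and Flammarion (2026), following Jourdan et al. (2025). We keep their strategy of bounding a classification error and converting it into an estimation error. Their theory requires finite VC dimension, and they verify the conversion for Gaussian, Laplace, and exponential families. We prove a conversion for infinite-dimensional models. Xu et al. (2018) and Mikkola et al. (2025) use comparisons in nonparametric problems, but comparisons carry information about all level sets.

**Structured Density Estimation.** Without labels, the order of the interactions governs the rate (Stone, 1994). Vandermeulen et al. (2024) obtain $n^{-1/(2+m)}$, up to logarithms, for positive Lipschitz Markov random fields. Under our condition, one bit per sample improves this to $n^{-1/(1+m)}$.

**Learning from Signs.** Exponents of the form $s/(s+k)$ are classical for recovering a *set* from noiseless labels (Korostelev and Tsybakov, 1993; Mammen and Tsybakov, 1995). Our target is the density, including its values far from the boundary. Our bound on sign errors is the usual covering argument with a margin (Bartlett, 1998). Our linear objective is borrowed from one-bit compressed sensing (Plan and Vershynin, 2013).

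**Additive Representations.** The special role of three factors goes back to Debreu (1960). Vind (1991) and Bouyssou and Marchant (2010) study the existence and uniqueness of additive scores that represent two ordered categories. Their work anticipates the exact form of Theorem 2 for graphs without edges. To our knowledge, the linear stability bound and the extension to interacting coordinates are new. We use the classical device of smoothing Pexider's functional equation by integration (Aczél, 1966).

## 2 Problem statement

**Markov Random Fields.** Let $G$ be a known graph on $[d]$ with maximum degree $D$ and largest clique size $m$. A function on $[0,1]^d$ is *$G$-additive* if it is a sum of potentials $g_S(x_S)$ over the maximal cliques $S$. Let $\mathcal R(L)$ be the set of such sums with Hölder norms $\|g_S\|_{\mathcal C^s}\le L$. For integer $s$, this norm controls the Lipschitz constant of the derivatives of order $s-1$.

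The model $\mathcal F$ consists of the densities $p$ with $\log p\in\mathcal R(L)$. We call $p$ *interior* if $\log p\in\mathcal R(L')$ for some $L'<L$. Product densities correspond to $D=0$ and $m=1$. We write $h(p)=-\int p\log p$ for the entropy and $|\cdot|$ for Lebesgue measure.

**Quality Feedback.** For a threshold $\eta\in\mathbb R$, the reward is $r_p=\log p+\eta$. We observe $n$ independent pairs $(X_i,Z_i)$, where $X_i\sim p$, and $Z_i=1$ if $r_p(X_i)>0$ and $Z_i=-1$ otherwise.

**Decisive Coordinates.** A set $T\subseteq[d]$ is *decisive* for $r$ if, for some $x_T$, the function $r(x_T,\cdot)$ is everywhere nonnegative or everywhere nonpositive. Define
$$\rho(r)=\min_{|T|\le3D+1}\ \min_{x_T}\ \min\Big\{\max_{x_{T^c}}r(x),\ -\min_{x_{T^c}}r(x)\Big\}.$$
For continuous $r$, we have $\rho(r)>0$ exactly when no set of at most $3D+1$ coordinates is decisive.

If changing one coordinate moves $\log p$ by at most $\omega$, then $\rho(r_p)\ge\min\{\max r_p,-\min r_p\}-(3D+1)\omega$. For a Markov chain, the condition thus holds whenever $-\eta$ lies in the range of $\log p$, more than $7\omega$ from both ends.

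**Local Minimax Risk.** Fix an interior density $p_0$ and $\tau>0$. Let $r_0=r_{p_0}$ and $\mathcal F_\tau=\{p\in\mathcal F:\|\log p-\log p_0\|_\infty\le\tau\}$. Set
$$R_n=\inf_{\hat p}\sup_{p\in\mathcal F_\tau}\mathbb E\|\hat p-p\|_1,\qquad \varepsilon_n=n^{-s/(s+m)}.$$
The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$. We do not track their dependence on $d$.

**Sample-only Baseline.** The class $\mathcal R(L)$ has a sup-norm $\delta$-net of log-cardinality $O(\delta^{-m/s})$ (Kolmogorov and Tikhomirov, 1959). A class of densities with an $L^1$ $\delta$-net of size $K\ge2$ can be learned with risk $O(\delta+\sqrt{\log K/n})$ (Yatracos, 1985). Ignoring the labels therefore gives
$$R_n\lesssim n^{-s/(2s+m)}.\tag{1}$$

**Outline.** Sections 3 and 4 treat known and unknown thresholds. Section 5 states the lower bounds. The appendices contain the proofs.

## 3 Estimators for a known threshold

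**Theorem 1.** *Let $s\ge1$ and let $p_0$ be interior. The following hold for every sufficiently small fixed $\tau>0$.*

- *(a) If $\rho(r_0)>0$ and $\eta\ne h(p_0)$, then $R_n\asymp n^{-s/(s+m)}$.*
- *(b) If $\rho(r_0)>0$ and $\eta=h(p_0)$, then $R_n\asymp n^{-s/(s+m)}+n^{-1/2}$.*
- *(c) If a clique of size $m$ is decisive for $r_0$, then $R_n\asymp n^{-s/(2s+m)}$.*

*For product densities, exactly one of these cases occurs, and it is always (c) when $d\le2$.*

**The Role of Entropy.** For nonuniform $p_0$, consider the tempered densities $p^{(t)}\propto p_0^t$ with $t>0$. Let $\Lambda_0(t)=\log\int e^{tr_0}$ and $\theta(t)=(\Lambda_0(t)-\eta)/t$. Direct computation gives
$$r_{p^{(t)}}=t\,\big(r_0-\theta(t)\big),\qquad t^2\theta'(t)=\eta-h(p^{(t)}),\qquad \big(t^2\theta'(t)\big)'=t\Lambda_0''(t)>0.\tag{2}$$
The labels therefore depend on $t$ only through $\theta(t)$. This function takes each value at most twice, and it turns exactly where the entropy equals $\eta$.

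This also explains the exponential example of Jourdan and Flammarion (2026). They find a twofold ambiguity and exclude the rate parameter $e^{1-\eta}$, whose entropy is $\eta$.

### 3.1 Stability of a Level Set

For $\delta\ge0$, define the disagreement with margin $\delta$ by
$$\operatorname{dis}_\delta(r,u)=|\{r>0,\ u<-\delta\}|+|\{r\le0,\ u>\delta\}|.$$
Lipschitz constants refer to the sup norm on the cube.

**Theorem 2.** *Let $r$ and $u$ be $G$-additive, $M$-Lipschitz, and bounded by $M$. Suppose that $\rho(r)\ge\rho>0$. There is $K_0=K_0(d,M,\rho)$ such that, for all $\delta\ge0$,*
$$\min_{|\beta|\le K_0}\|u-\beta r\|_1\le K_0\big(\delta+\operatorname{dis}_\delta(r,u)\big).$$

**Proof Intuition.** Freeze the neighbors of two nonadjacent vertices. The two functions split as $r=A+B+C$ and $u=\tilde A+\tilde B+\tilde C$ over three disjoint groups of variables. The third group acts as a random threshold, which forces $\tilde A+\tilde B$ to be nearly a function of $A+B$. This is Pexider's equation, whose solutions are affine. The resulting slope could depend on the frozen coordinates, and we remove this dependence one coordinate at a time.

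**Dependence on the Degree.** On a star with center $0$ and leaves $1,\dots,D$, take $r=\sum_{j=1}^D(x_j-1/2)$ and $u=(1+x_0)r$. These functions are $G$-additive and have the same sign, but they are not proportional. No set of fewer than $D/2$ coordinates is decisive. Hence $3D+1$ cannot be replaced by any number below $D/2$.

### 3.2 A Two-stage Estimator

Let $n_1=\lfloor n/2\rfloor$. The first stage estimates the reward up to scale by maximizing a linear function over a compact convex set:
$$\hat r\in\arg\max\Big\{\sum_{i\le n_1}Z_iu(X_i)\ :\ u\in\mathcal R(2L),\ \ Z_iu(X_i)\ge0\text{ for all }i\le n_1\Big\}.$$

The second stage fits the temperature. Let $\Lambda(t)=\log\int e^{t\hat r}$, and let $\bar r$ be the average of $\hat r(X_i)$ over $i>n_1$. For a weight $\lambda\ge0$, define
$$\Phi(t)=|\Lambda'(t)-\bar r|+\lambda|\Lambda(t)-\eta|,\qquad \hat t\in\arg\min_{t\in[0,2]}\Phi(t),\qquad \hat p_\lambda=e^{\hat t\hat r-\Lambda(\hat t)}.$$
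The first term of $\Phi$ matches a moment. The second uses the identity $\int e^{r_p}=e^\eta$. All optimizers are chosen measurably.

**Theorem 3.** *Let $s\ge1$, $n\ge2$, and let $p\in\mathcal F$ satisfy $\rho(r_p)\ge\rho>0$. With $\lambda=1+1/(\varepsilon_n\sqrt n)$,*
$$\mathbb E\|\hat p_\lambda-p\|_1\lesssim\varepsilon_n+\min\Big\{\frac1{\sqrt n},\ \frac{\varepsilon_n}{|\eta-h(p)|}\Big\}.$$
*With $\lambda=0$, the risk is $O(\varepsilon_n+n^{-1/2})$. The constants depend only on $G$, $s$, $L$, and $\rho$.*

## 4 Threshold-free estimators

The estimator with $\lambda=0$ does not use $\eta$. Define $R_n^{\rm unk}$ like $R_n$, except that the supremum also runs over thresholds in $[\eta-\tau,\eta+\tau]$, which the estimator is not told.

**Theorem 4.** *Let $s\ge1$, let $p_0$ be interior, and suppose that $\rho(r_0)>0$. For every sufficiently small fixed $\tau>0$,*
$$R_n^{\rm unk}\asymp n^{-s/(s+m)}+n^{-1/2}.$$

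For Gaussian and Laplace location families, Jourdan and Flammarion (2026) show that an unknown threshold does not change the rate. Here it does so exactly when $s>m$ and $\eta\ne h(p_0)$.

## 5 Minimax lower bounds

**Theorem 5.** *Let $s>0$, $\tau>0$, and let $p_0$ be interior.*

- *(i) If $p_0$ is not uniform, then $R_n\gtrsim n^{-s/(s+m)}$.*
- *(ii) If $p_0$ is not uniform, then $R_n^{\rm unk}\gtrsim n^{-1/2}$. If moreover $\eta=h(p_0)$, then $R_n\gtrsim n^{-1/2}$.*
- *(iii) If a clique of size $m$ is decisive for $r_0$, then $R_n\gtrsim n^{-s/(2s+m)}$.*
- *(iv) Let $s<1$. Suppose that $\log p_0$ is nonconstant and has Lipschitz potentials of $\mathcal C^s$ norm less than $L$. Then $R_n\gtrsim n^{-s/(m+\min\{1,2s\})}$.*

**Rough Potentials.** By (iv), the assumption $s\ge1$ in Theorem 1(a) is necessary. A rough potential can be a staircase with short ramps. The reward then stays mostly on a lattice that avoids zero, so small perturbations rarely change a label. For $s\le1/2$, the bound matches (1), and ignoring the labels is rate-optimal.

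## 6 Conclusion

One likelihood bit per sample changes the nonparametric exponent of a graphical model from $s/(2s+m)$ to $s/(s+m)$. The labels determine everything except the temperature. Normalization recovers the temperature at the same rate, unless the threshold is unknown or equals the entropy.

Two cases are not settled here. For $1/2<s<1$, our upper and lower bounds do not match. For graphs with edges, Theorem 1 is silent when some $3D+1$ coordinates are decisive but no largest clique is.

## References

- J. Aczél (1966). *Lectures on Functional Equations and Their Applications*. Academic Press.
- P. L. Bartlett (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inform. Theory* 44.
- D. Bouyssou and T. Marchant (2010). Additive conjoint measurement with ordered categories. *European J. Oper. Res.* 203.
- G. Debreu (1960). Topological methods in cardinal utility theory. In *Mathematical Methods in the Social Sciences*. Stanford University Press.
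- M. Jourdan and N. Flammarion (2026). Learning distributions from samples and qualities. arXiv:2610.17956.
- M. Jourdan, G. Yüce, and N. Flammarion (2025). Learning parametric distributions from samples and preferences. *ICML*.
- A. N. Kolmogorov and V. M. Tikhomirov (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14.
- A. P. Korostelev and A. B. Tsybakov (1993). *Minimax Theory of Image Reconstruction*. Springer.
- E. Mammen and A. B. Tsybakov (1995). Asymptotical minimax recovery of sets with smooth boundaries. *Ann. Statist.* 23.
- P. Mikkola, L. Acerbi, and A. Klami (2025). Score-based density estimation from pairwise comparisons. arXiv:2510.09146.
- Y. Plan and R. Vershynin (2013). Robust 1-bit compressed sensing and sparse logistic regression: a convex programming approach. *IEEE Trans. Inform. Theory* 59.
- C. J. Stone (1994). The use of polynomial splines and their tensor products in multivariate function estimation. *Ann. Statist.* 22.
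- A. B. Tsybakov (2009). *Introduction to Nonparametric Estimation*. Springer.
- R. A. Vandermeulen, W. M. Tai, and B. Aragam (2024). Dimension-independent rates for structured neural density estimation. arXiv:2411.15095.
- K. Vind (1991). Independent preferences. *J. Math. Econom.* 20.
- Y. Xu, S. Balakrishnan, A. Singh, and A. Dubrawski (2018). Regression with comparisons: escaping the curse of dimensionality with ordinal information. arXiv:1806.03286.
- Y. G. Yatracos (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Ann. Statist.* 13.

## Appendix A. Proof of Theorem 2

Set $\ell=\rho/(3d)$. Hidden constants in this appendix depend only on $d$, $M$, and $\rho$.

If $B$ is $M$-Lipschitz on $[0,1]$, then $|E|\le M|B^{-1}(E)|$ for every Borel subset $E$ of its range. By the Radon–Nikodym theorem, there is a weight $\nu_B:[0,1]\to[0,M]$ such that, for all bounded Borel $f$,
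$$\int_0^1f(B(y))\,\nu_B(y)\,dy=\int_{B([0,1])}f(b)\,db.\tag{3}$$

### A.1 Three Groups of Variables

**Lemma 6.** *Let $A,\tilde A,B,\tilde B$ on $[0,1]$ and $C,\tilde C$ on $[0,1]^k$, with $k\le d$, be $M$-Lipschitz and bounded by $M$. Let*
$$e=\delta+\operatorname{dis}_\delta\big(A(x)+B(y)+C(z),\ \tilde A(x)+\tilde B(y)+\tilde C(z)\big).$$
*Let $I$ and $J$ be closed intervals in the ranges of $A$ and $B$, with $|J|=\ell$, such that*
$$t+\max C\ge\ell\quad\text{and}\quad t+\min C\le-\ell\qquad\text{for all }t\in I+J.\tag{4}$$
*Then there are $\gamma,\kappa\in\mathbb R$ such that, for all $\gamma',\kappa'\in\mathbb R$,*
$$\int_{\{A\in I\}}|\tilde A-\gamma A-\kappa|\lesssim e,\qquad|\gamma-\gamma'|\lesssim\|\tilde B-\gamma'B-\kappa'\|_1.$$

*Proof. Step 1: an approximate functional equation.* For $t\in I+J$, let $F(t)=|\{t+C>0\}|$. By (4) and the Lipschitz property, $c_0\le F(t)\le1-c_0$ for some $c_0\gtrsim1$. Let $V=-\tilde C$, and let $\psi(t)$ be its smallest $F(t)$-quantile, so that
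$$|\{V<\psi(t)\}|\le F(t)\le|\{V\le\psi(t)\}|.$$
The function $\psi$ is monotone and bounded by $M$. For $|a|\le2M$, put $q=\operatorname{dis}_\delta(t+C,a+\tilde C)$. We claim that
$$|a-\psi(t)|\lesssim\delta+q.\tag{5}$$

This is clear if $|a-\psi(t)|\le\delta$. Otherwise there are two cases.

- If $a-\delta>\psi(t)$, set $(\alpha,\alpha')=(\psi(t),a-\delta)$. Then $|\{V<\alpha'\}|\le F(t)+q$.
- If $a+\delta<\psi(t)$, set $(\alpha,\alpha')=(a+\delta,\psi(t))$. Then $|\{V\le\alpha\}|\ge F(t)-q$.

In both cases, $|\{\alpha<V<\alpha'\}|\le q$, while $\{V\le\alpha\}$ and $\{V\ge\alpha'\}$ each have measure at least $c_0-q$. Let $f$ be $V$ truncated to $[\alpha,\alpha']$. Its gradient vanishes almost everywhere outside $\{\alpha<V<\alpha'\}$. Changing one coordinate at a time gives
$$(\alpha'-\alpha)(c_0-q)_+^2\le\iint|f(z)-f(z')|\,dz\,dz'\le\sum_j\int|\partial_jf|\le kMq.$$
This proves (5) for $q\le c_0/2$. For larger $q$, it follows from $|a-\psi(t)|\le3M$.

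Apply (5) with $t=A(x)+B(y)$ and $a=\tilde A(x)+\tilde B(y)$, and integrate:
$$\iint_{\{A\in I\}\times\{B\in J\}}\big|\tilde A(x)+\tilde B(y)-\psi(A(x)+B(y))\big|\,dx\,dy\lesssim e.\tag{6}$$

*Step 2: smoothing.* Take a smooth probability density $\varphi$ supported in $J$, with $\|\varphi\|_\infty+\|\varphi'\|_\infty\lesssim1$. Extend $\psi$ by zero, and define
$$\Psi(a)=\int\psi(a+b)\varphi(b)\,db,\qquad\kappa_1=\int\tilde B\,\varphi(B)\,\nu_B,\qquad\gamma=-\int\tilde B\,\varphi'(B)\,\nu_B.$$
Then $\Psi$ is smooth and $\Psi'(a)=-\int\psi(a+b)\varphi'(b)\,db$. Integrate the residual in (6) over $y$ against $\varphi(B)\nu_B$, and then against $-\varphi'(B)\nu_B$. By (3),
$$\int_{\{A\in I\}}|\tilde A+\kappa_1-\Psi(A)|\lesssim e,\qquad\int_{\{A\in I\}}|\gamma-\Psi'(A)|\lesssim e.$$
By (3) applied to $A$, the second bound gives $\int_I|\Psi'-\gamma|\lesssim e$. Thus $\Psi(a)-\gamma a$ is within $O(e)$ of a constant on $I$, and the first conclusion follows.

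For the second, (3) and the identities $\int\varphi'=0$ and $\int b\varphi'(b)\,db=-1$ give
$$\gamma-\gamma'=-\int(\tilde B-\gamma'B-\kappa')\,\varphi'(B)\,\nu_B.\qquad\square$$

### A.2 Local Slopes

Let $r,u$ be as in Theorem 2, and now set $e=\delta+\operatorname{dis}_\delta(r,u)$. Write $N(v)$ for the neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Let $x^{v\to t}$ denote $x$ with coordinate $v$ replaced by $t$. Define the seminorm
$$[f]_{v,x}=\min_\kappa\int_0^1|f(x^{v\to t})-\kappa|\,dt.$$

Let $\omega_v(x)$ be the oscillation of $t\mapsto r(x^{v\to t})$. Call $v$ *active* at $x$ if $\omega_v(x)\ge\ell$, and let $\chi_v(x)$ be the indicator of this event. At active points, $[r]_{v,x}\gtrsim1$ because $r$ is Lipschitz.

Put $\sigma_v(x)=\inf_\gamma[u-\gamma r]_{v,x}$. At active points, let $\beta_v(x)$ be the smallest minimizer, which is $O(1)$. Set $\beta_v(x)=0$ elsewhere. By $G$-additivity, the Borel functions $\omega_v,\chi_v,\sigma_v,\beta_v$ depend only on $x_{N(v)}$.

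**Lemma 7.** *Let $|T|\le3D+1$. Every $x_T$ has a completion $x$ with $\omega_b(x)\ge6\ell$ for some $b\notin T$. Moreover, $\int\sum_{b\notin T}\chi_b(x)\,dx_{T^c}\gtrsim1$.*

*Proof.* Two completions have rewards that differ by at least $2\rho$. Pass from one to the other a coordinate at a time. Some step changes $r$ by at least $2\rho/d=6\ell$. The second claim follows because $\omega_b$ is $2M$-Lipschitz. $\square$

For $v\notin N[b]$, let $e_{v,b}(x)$ be $\delta$ plus the disagreement of $r$ and $u$ on the slice where $x_{N(v)\cup N(b)}$ is frozen. By Fubini's theorem, $\int e_{v,b}=e$.

**Lemma 8.** *If $v\notin N[b]$ and $b$ is active at $x$, there is $\gamma$ such that, for all $\gamma'$,*
$$[u-\gamma r]_{v,x}\lesssim e_{v,b}(x),\qquad|\gamma-\gamma'|\lesssim[u-\gamma'r]_{b,x}.$$

*Proof.* On the slice, $r=A(x_v)+B(x_b)+C(z)$, where $z$ collects the coordinates outside $N[v]\cup N[b]$. The function $u$ splits in the same way. Center $A$ and $B$ so that their ranges are $[-\alpha,\alpha]$ and $[-\alpha',\alpha']$, where $2\alpha'\ge\ell$. All six summands can be taken $M$-Lipschitz and bounded by $M$.

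*Case $D\ge1$.* We have $|N[v]\cup N[b]|\le2D+2\le3D+1$. So (4) holds with $I=[-\alpha,\alpha]$ and any $J\subseteq[-\alpha',\alpha']$ of length $\ell$. Lemma 6 gives the result.

*Case $D=0$.* Fix $x_v$ at an extremum of $A$, or $x_b$ at an extremum of $B$. The definition of $\rho(r)$ gives
$$\min\{\max C,\,-\min C\}\ge\rho+|\alpha-\alpha'|.\tag{7}$$
Let $I\subseteq[-\alpha,\alpha]$ have length at most $\ell$, and pick $a_0\in I$. There is $b_0\in[-\alpha',\alpha']$ with $|a_0+b_0|\le|\alpha-\alpha'|$. Choose $J\subseteq[-\alpha',\alpha']$ of length $\ell$ containing $b_0$. Every $t\in I+J$ satisfies $|t|\le|\alpha-\alpha'|+2\ell$, so (4) holds because $3\ell\le\rho$.

If $2\alpha\le\ell$, Lemma 6 gives the result directly. Otherwise, cover $[-\alpha,\alpha]$ by $O(1)$ subintervals $I_i$ of length $\ell$, with consecutive overlaps of length at least $\ell/2$. Lemma 6 gives affine functions $L_i$ with
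$$\int_{\{A\in I_i\}}|\tilde A-L_i(A)|\lesssim e_{v,b}(x).$$
By (3), $\int_{I_i\cap I_{i+1}}|L_i-L_{i+1}|\lesssim e_{v,b}(x)$. Hence the coefficients of all the $L_i$ agree up to $O(e_{v,b}(x))$. The slope of $L_1$ has both required properties. $\square$

Lemma 7 with $T=N[v]$, followed by Lemma 8, gives
$$\int\sigma_v\lesssim\sum_{b\notin N[v]}\int\sigma_v\chi_b\lesssim e\qquad\text{for every }v.$$
Where $b$ is active, Lemma 8 with $\gamma'=\beta_b(x)$ gives $[u-\beta_b(x)r]_{v,x}\lesssim e_{v,b}(x)+\sigma_b(x)$. Therefore
$$\int[u-\beta_b(x)r]_{v,x}\,\chi_b(x)\,dx\lesssim e\qquad(v\notin N[b]).\tag{8}$$
If $v$ is also active, then $|\beta_v-\beta_b|\,[r]_{v,x}\le2[u-\beta_b(x)r]_{v,x}$ by the minimality of $\beta_v$. Thus
$$\int|\beta_v-\beta_b|\,\chi_v\chi_b\lesssim e\qquad(v\notin N[b]).\tag{9}$$

### A.3 A Common Slope

For $W\subseteq[d]$, let $X$ be uniform on the cube, and obtain $X'$ by independently resampling the coordinates in $W$. Define
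$$E(b,b',W)=\mathbb E\big[|\beta_b(X)-\beta_{b'}(X')|\,\chi_b(X)\,\chi_{b'}(X')\big].$$
This depends on $W$ only through $W\cap N(b)\cap N(b')$. We claim that $E(b,b',W)\lesssim e$ for all $b$, $b'$, and $W$.

If $D=0$, the slopes are constants and the claim follows from (9). Let $D\ge1$, and argue by induction on $|W|$. We may assume that $W\subseteq N(b)\cap N(b')$.

- If $W=\emptyset$, let $T=N[b]\cup N[b']$.
- Otherwise, pick $j\in W$ and let $T=N[b]\cup N[b']\cup N[j]$.

In the second case, $N[j]$ and $N[b]$ share $j$ and $b$. So $|T|\le3D+1$ in both cases. The integrand defining $E(b,b',W)$ depends only on $(X_T,X'_T)$. By Lemma 7, we may insert the factor $\sum_{a\notin T}\chi_a(X)$ at a constant cost. The triangle inequality then gives
$$E(b,b',W)\lesssim\sum_{a\notin T}\big(E(b,a,\emptyset)+E(a,b',W)\big).$$
The first summand is $O(e)$ by (9), and so is the second when $W=\emptyset$. Otherwise $j\notin N(a)$, so the second summand equals $E(a,b',W\setminus\{j\})$, and the induction hypothesis applies. This proves the claim.

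Take $W=[d]$, so that $X$ and $X'$ are independent. By Lemma 7, some $b'$ has $\int\chi_{b'}\gtrsim1$. Hence some value $\beta=\beta_{b'}(x')=O(1)$ satisfies $\sum_b\int|\beta_b-\beta|\chi_b\lesssim e$. Together with (8) and Lemma 7, this gives, for every $v$,
$$\int[u-\beta r]_{v,x}\,dx\lesssim\sum_{b\notin N[v]}\int[u-\beta r]_{v,x}\,\chi_b(x)\,dx\lesssim e.$$
Let $\kappa=\int(u-\beta r)=O(1)$ and $f=u-\beta r-\kappa$. Resampling one coordinate at a time yields
$$\|f\|_1\le2\sum_v\int[f]_{v,x}\,dx\lesssim e.\tag{10}$$

### A.4 Removing the Intercept

It remains to show that $|\kappa|\lesssim e$. Apply Lemma 7 with $T=\emptyset$ to find a vertex $a$, and then with $T=N[a]$. This gives $b\notin N[a]$ and a point at which $\omega_a,\omega_b\ge6\ell$.

In the centered decomposition from the proof of Lemma 8, the function $C$ takes both signs, so it has a zero. Thus some value $z_0$ of the coordinates other than $a,b$ gives $r=A(x_a)+B(x_b)$, where both ranges contain $[-3\ell,3\ell]$. By the Lipschitz property, for all $z$ in a neighborhood of $z_0$ of measure $\gtrsim1$,
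$$r(x_a,x_b,z)=A_z(x_a)+B_z(x_b),$$
with $M$-Lipschitz summands whose ranges contain $[-\ell,\ell]$.

Suppose that $\kappa>4\delta$. Put $w=c_1\kappa$, where $c_1\gtrsim1$ is small enough that $w\le\ell$ and $|\beta|w\le\kappa/4$. For each $z$ as above, consider the measure
$$\mu(dx_a,dx_b)=\nu_{A_z}(x_a)\,\nu_{B_z}(x_b)\,\mathbf 1\{-w<r<0\}\,dx_a\,dx_b.$$
By (3), its mass is at least $\ell w$, and both marginals have density at most $Mw$.

The slice $f_z$ is a sum $f_1(x_a)+f_2(x_b)$. Taking $f_1=\int f_z\,dx_b$ ensures that $\|f_1\|_1+\|f_2\|_1\le3\|f_z\|_1$. Markov's inequality then gives
$$\mu(|f_z|>\kappa/2)\le6Mc_1\|f_z\|_1.$$
On the rest of the slab, $r<0$ and $u\ge\kappa/4>\delta$. Consequently,
$$\ell c_1\kappa\le6Mc_1\|f_z\|_1+M^2\operatorname{dis}_\delta(r_z,u_z).$$
Integrating over $z$ and using (10) gives $\kappa\lesssim e$. If $\kappa<-4\delta$, use the slab $\{0<r<w\}$ instead. In all cases $|\kappa|\lesssim e$, and Theorem 2 follows from (10). $\square$

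## Appendix B. Proof of Theorem 3

Write $r=r_p$ and $\varepsilon=\varepsilon_n$. Since $r$ changes sign, $|\eta|\le\|\log p\|_\infty$. Spreading $\eta$ evenly over the potentials shows that $r\in\mathcal R(2L)$, so $r$ is feasible in the first stage. Since $s\ge1$, all members of $\mathcal R(2L)$ are bounded and Lipschitz with a common constant $M$. Also, $p\asymp1$.

**Sign Errors.** Let $\mathcal N$ be a sup-norm $\varepsilon$-net of $\mathcal R(2L)$, with log-cardinality $O(\varepsilon^{-m/s})=O(n\varepsilon)$. Take $u\in\mathcal N$ within $\varepsilon$ of $\hat r$. The set
$$\{r>0,\ u<-\varepsilon\}\cup\{r\le0,\ u>\varepsilon\}$$
contains none of the first $n_1$ samples, and its measure is at least $\operatorname{dis}_{2\varepsilon}(r,\hat r)$. A union bound gives
$$\mathbb P\big(\operatorname{dis}_{2\varepsilon}(r,\hat r)>t\big)\le\exp\big(O(n\varepsilon)-cnt\big).$$
Let $\beta$ minimize $\|\hat r-\beta r\|_1$ over $|\beta|\le K_0$, and let $\xi$ be the minimum. Theorem 2 yields $\mathbb E\xi^2\lesssim\varepsilon^2$.

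**A Positive Scale.** Let $\mu_0=\int|r|\,p$. Since $r$ is Lipschitz and $\max r\ge\rho$, we have $\mu_0\gtrsim1$. Let $\mathcal E$ be the event that both of the following hold:

- $\xi\le c_2$, for a small constant $c_2$;
- for all $u\in\mathcal R(2L)$, the first-stage average of $Zu(X)$ is within $\mu_0/8$ of its mean.

Markov's inequality and Hoeffding's inequality on a fixed finite net give $\mathbb P(\mathcal E^c)\lesssim\varepsilon$. The loss is at most $2$, so we may work on $\mathcal E$.

Since $Zr(X)=|r(X)|$, the optimality of $\hat r$ shows that the mean of $Z\hat r(X)$ under a fresh observation is at least $3\mu_0/4$. This mean is at most $\beta\mu_0+O(\xi)$. Hence $\beta\ge1/2$ when $c_2$ is small.

**The Temperature.** Put $t_*=1/\beta\in(0,2]$, so that $\|t_*\hat r-r\|_1\le2\xi$. All exponents are bounded, and $\int rp=\eta-h(p)$. Therefore
$$|\Lambda(t_*)-\eta|\lesssim\xi,\qquad\Lambda'(t_*)=\int\hat r\,p+O(\xi)=\beta\big(\eta-h(p)\big)+O(\xi),\tag{11}$$
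and
$$\|\hat p_\lambda-p\|_1\lesssim\xi+|\hat t-t_*|.\tag{12}$$
For small $c_2$, we have $\min_\kappa\|\hat r-\kappa\|_1\ge\frac12\min_\kappa\|r-\kappa\|_1-\xi\gtrsim1$. As $\Lambda''(t)$ is the variance of $\hat r$ under a density of order one, $\Lambda''\asymp1$ on $[0,2]$.

Let $Y=|\bar r-\int\hat r\,p|+(1+\lambda)\xi$. The two stages use independent samples, so $\mathbb EY^2\lesssim1/n+\varepsilon^2$ for both choices of $\lambda$. By (11), $\Phi(\hat t)\le\Phi(t_*)\lesssim Y$. Hence
$$|\hat t-t_*|\lesssim|\Lambda'(\hat t)-\Lambda'(t_*)|\lesssim Y.$$
With (12), this proves the bound $O(\varepsilon+n^{-1/2})$ for both choices.

For $\lambda=1+1/(\varepsilon\sqrt n)$, we also have $|\Lambda(\hat t)-\Lambda(t_*)|\lesssim Y/\lambda$. Taylor's formula and (11) give
$$|\eta-h(p)|\,|\hat t-t_*|\lesssim Y/\lambda+Y^2+\xi.$$
The right-hand side has expectation $O(\varepsilon)$, because $(n^{-1/2}+\varepsilon)/\lambda=\varepsilon$ and $1/n\le\varepsilon$. Applying (12) completes the proof. $\square$

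## Appendix C. Proof of Theorem 5

We use Assouad's lemma and Le Cam's two-point bound in their standard forms (Tsybakov, 2009, Chapter 2). Since both risks are nonincreasing in $n$, it suffices to treat large $n$.

**Lemma 9.** *Fix $L'<L$, a clique $S$ of size $m$, and a cube $Q\subseteq[0,1]^S$. There is $c>0$ with the following property. Let $p_1\in\mathcal F_{\tau/2}$ satisfy $\log p_1\in\mathcal R(L')$, and let*
$$\pi(\delta)=|\{x:x_S\in Q,\ |r_{p_1}(x)|\le\delta\}|.$$
*If $\delta\le c$ and $n\delta^{m/s}(\delta^2+\pi(\delta))\le c$, then $R_n\ge c\delta$.*

*Proof.* Place $K\asymp\delta^{-m/s}$ disjoint cubes $Q_k$ of side $\delta^{1/s}$ in $Q$. In each, take two disjointly supported rescaled copies $\varphi_k^\pm$ of a fixed smooth bump with values in $[0,1]$. For a small constant $a$, set
$$\phi_k=a\delta(\varphi_k^+-a_k\varphi_k^-).$$
Since $p_1\asymp1$, the intermediate value theorem gives $a_k\asymp1$ with $\int p_1e^{\phi_k(x_S)}=1$.

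The supports are disjoint, so $p_\sigma=p_1\exp(\sum_k\sigma_k\phi_k)$ is a density for every $\sigma\in\{0,1\}^K$. The added potential has $\mathcal C^s$ norm $O(a)$ and sup norm at most $\delta$. Thus $p_\sigma\in\mathcal F_\tau$.

Flipping $\sigma_k$ changes the density only on $\{x_S\in Q_k\}$, by an amount of order $\delta/K$ in $L^1$. It changes labels only on $\{x_S\in Q_k,\ |r_{p_1}|\le\delta\}$. Call the measure of this set $\pi_k$. The squared Hellinger distance between the two laws of $(X,Z)$ is then $O(\delta^2/K+\pi_k)$.

At least half of the indices satisfy $\pi_k\le2\pi(\delta)/K$. For these, the squared distance is $O(c/n)$. Assouad's lemma on these indices gives the result. $\square$

**Proof of (i).** The function $y\mapsto|\{r_0\le y\}|$ has a finite derivative almost everywhere. By (2), $\theta$ maps every small interval around $1$ onto a nondegenerate interval. We can therefore choose $t$ arbitrarily close to $1$ such that $\theta(t)$ is a point of finite derivative. At most one $t$ has $h(p^{(t)})=\eta$, and we avoid it.

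The density $p_1=p^{(t)}$ is then interior, lies in $\mathcal F_{\tau/4}$, and satisfies
$$h(p_1)\ne\eta,\qquad|\{|r_{p_1}|\le\delta\}|\lesssim\delta\quad\text{for all }\delta>0.\tag{13}$$
Apply Lemma 9 with $\delta$ a small multiple of $\varepsilon_n$.

**Proof of (ii).** For $t,t'$ near $1$, we have $\mathrm{KL}(p^{(t)},p^{(t')})\lesssim(t-t')^2$ and
$$\|p^{(t)}-p^{(t')}\|_1\ge\frac{|\Lambda_0'(t)-\Lambda_0'(t')|}{\|r_0\|_\infty}\gtrsim|t-t'|.$$
When two hypotheses share the same labeling function, the labels add nothing to the divergence. By Le Cam's bound, it suffices to find two such hypotheses with $|t-t'|\asymp c/\sqrt n$ for a small constant $c$. Let $t=1+c/\sqrt n$.

If the threshold is unknown, compare $(p_0,\eta)$ with $(p^{(t)},\Lambda_0(t))$. Their rewards are $r_0$ and $tr_0$, which give the same labels.

If $\eta=h(p_0)$, then (2) gives $\theta'(1)=0$ and $\theta''(1)>0$. So there is $t'<1$ with $\theta(t')=\theta(t)$ and $1-t'\asymp c/\sqrt n$. By (2), $p^{(t)}$ and $p^{(t')}$ give the same labels at the threshold $\eta$.

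All these hypotheses are admissible for large $n$.

**Proof of (iii).** Suppose that $r_0(x_S^0,\cdot)\le0$, where $S$ is a clique of size $m$. Let
$$p_1\propto p_0\exp\big(a\|x_S-x_S^0\|_2^2\big),$$
with $a>0$ small enough that $p_1$ is interior and lies in $\mathcal F_{\tau/2}$. The normalizing constant exceeds $1$. Hence $r_{p_1}$ is bounded above by a negative constant whenever $x_S$ lies in a small cube $Q$ containing $x_S^0$.

Thus $\pi(\delta)=0$ for small $\delta$, and Lemma 9 applies with $\delta\asymp n^{-s/(2s+m)}$. If instead $r_0(x_S^0,\cdot)\ge0$, take $a<0$.

**Proof of (iv).** Take $p_1$ as in (13). The potentials $g_S$ of $\log p_1$ can be taken Lipschitz, with $\mathcal C^s$ norm less than $L$. Fix a small $a>0$, and put $w=(\delta/a)^{1/s}$. Since $s<1$, we have $w<\delta$ for small $\delta$.

Let $\Theta$ equal $k\delta$ on $[k\delta,(k+1)\delta-w]$ for every $k\in\mathbb Z$, and interpolate linearly on the remaining ramps. Choose $\eta_\delta\in\delta/2+\delta\mathbb Z$ within $\delta$ of $\eta$. For $\kappa\in[0,\delta]$, define
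$$\tilde r=\eta_\delta+\sum_S\Theta(g_S+\kappa).$$
The map $y\mapsto\Theta(y+\kappa)-y$ is bounded by $\delta$ and is $(\delta/w)$-Lipschitz. Therefore
$$\|\tilde r-r_{p_1}\|_\infty\lesssim\delta,\qquad\|\Theta(g_S+\kappa)-g_S\|_{\mathcal C^s}\lesssim\delta+\delta w^{-s}=\delta+a.\tag{14}$$

If $|\tilde r(x)|<\delta/2$, then $|r_{p_1}(x)|\lesssim\delta$ and some $g_S(x_S)+\kappa$ lies on a ramp. For fixed $x$ and uniform $\kappa$, the latter event has probability $O(w/\delta)$. By (13) and Fubini's theorem, some $\kappa$ satisfies
$$|\{|\tilde r|<\delta/2\}|\lesssim w.$$

It remains to normalize. At $t=1$, the function $t\mapsto\log\int e^{tr_{p_1}}$ equals $\eta$ and has derivative $\eta-h(p_1)\ne0$. Replacing $r_{p_1}$ by $\tilde r$ changes this function by $O(\delta)$. Hence $p_2=e^{t\tilde r-\eta}$ is a density for some $t=1+O(\delta)$.

By (14), for small $a$ and $\delta$, the density $p_2$ meets the hypotheses of Lemma 9 with a fixed $L'<L$. Its reward is $t\tilde r$, so $\pi(\delta/4)\lesssim\delta^{1/s}$. Lemma 9 then applies with $\delta\asymp n^{-s/(m+\min\{1,2s\})}$. $\square$

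## Appendix D. Proofs of Theorems 1 and 4

Both $\rho(r_p)$ and $\eta-h(p)$ are continuous in $\eta$ and in $\log p$ for the sup norm. If $\rho(r_0)>0$ and $\tau$ is small, Theorem 3 therefore applies uniformly over the local parameter set. This gives the upper bounds in Theorem 1(a), Theorem 1(b), and Theorem 4. The upper bound in Theorem 1(c) is (1).

The condition $\rho(r_0)>0$ implies that $p_0$ is not uniform. All lower bounds thus follow from Theorem 5 and the inequality $R_n^{\rm unk}\ge R_n$.

For product densities, $3D+1=m=1$. Hence $\rho(r_0)\le0$ exactly when a single coordinate is decisive, which is case (c). This always happens for $d=1$. For $d=2$, the condition $\rho(r_0)>0$ would give (7) with a constant function $C$, which is impossible. $\square$
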